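# How much trade can morality guarantee in a market for lemons?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two partly Kantian agents choose ask prices and an acceptance threshold before learning which of them will sell an item of privately known quality. Rivero-Wildemauwe (2025) shows that this game has no pure equilibrium when lemons are common. I let the agents randomise, each universalising the pure strategy she actually uses. With finitely many qualities, all worth trading, a symmetric equilibrium exists. If costs rise with quality at most $s<1$ times as fast as valuations, every symmetric equilibrium at degree of morality $\kappa\in(0,1)$ realises at least the fraction
$$\frac12\min\Big\{1,\frac{\kappa(1-s)}{s(1-\kappa)}\Big\}^2$$
of the gains from trade, whatever the distribution of quality. The bound is exact: along one sequence of two-quality markets, all symmetric equilibria approach it, uniformly in $\kappa$. The guarantee thus stops growing at one half once $\kappa=s$, whereas altruists of degree at least $s$ have a fully efficient equilibrium. Finally, with two qualities, if the lemon is worth less than it costs and is common enough, there is no symmetric equilibrium even in mixed strategies.

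**JEL codes:** C72; C78; D82; D91

**Keywords:** adverse selection; *homo moralis*; Veil of Ignorance; mixed strategies; price dispersion

## 1 Introduction

Adverse selection can close a market in which every exchange is worth making (Akerlof, 1970). Among self-interested traders, a better bargaining procedure need not reopen it (Samuelson, 1984). One may hope that moral motives will. A seller who asks what would happen if everyone behaved as she does has a reason to quote only prices that she would herself accept.

Rivero-Wildemauwe (2025), henceforth RW, studies this idea with the *homo moralis* preferences of Alger and Weibull (2013). His agents choose their selling prices and their buying threshold behind a Veil of Ignorance. Suppose that there are two qualities and that both are worth trading. If the average valuation covers the cost of the high quality, any degree of morality in $(0,1)$ makes every pure equilibrium efficient. If it does not, there is no pure equilibrium at all. The model is therefore silent on the market that Akerlof had in mind.

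Here I ask how much trade moral agents achieve in that market. I allow mixed strategies and any finite number of qualities, and I study symmetric equilibria. These describe a single population whose members may follow different rules.

When all trade is desirable, such an equilibrium always exists. My main result is the exact share of the gains from trade that it guarantees. Let $s<1$ bound the ratio of cost differences to valuation differences across qualities. The guarantee depends only on $s$ and on the degree of morality $\kappa$. It is of order $\kappa^2$ near zero, reaches one half at $\kappa=s$, and stays there. It cannot be improved by selecting among symmetric equilibria, since in the worst markets even the best one comes arbitrarily close to it.

This changes two lessons of the pure-strategy analysis. First, the guarantee has no jump at $\kappa=0$: slight morality secures only a slight share of the surplus. Second, in the worst markets altruism can do better than morality. Altruists of degree $s$ can sustain full trade, while Kantian agents of any degree below one lose about half of the surplus or more.

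Two further results mark the limits of randomisation. With two qualities, if lemons destroy value and are common enough, no symmetric mixed equilibrium exists. And if agents universalise their lottery rather than its realisation, mixing does not restore a symmetric equilibrium in Akerlof's market.

The closest reference is RW, who supplies the game and the undercutting deviation on which my analysis builds. He remarks in a footnote that mixed equilibria exist on finite price grids, but does not study them. Alger and Weibull (2017) compare moralists and altruists in other games, and Alger and Rivero-Wildemauwe (2024) study the sale of lemons experimentally. Bomze, Schachinger and Weibull (2021) show that finite games may lack symmetric equilibria when lotteries are universalised. Istrate (2021) notes that independent randomisation over Kantian actions causes miscoordination. Durvasula and Roughgarden (2026) bound equilibrium gains from trade under adverse selection for self-interested traders who move sequentially. Their bounds depend on the probability of the seller's most pessimistic signal, whereas mine involves no probabilities.

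On the technical side, the existence proof follows Dasgupta and Maskin (1986) and Reny (1999). Equal-profit price distributions are familiar from Varian (1980) and Burdett and Judd (1983). The classic discontinuous game without a mixed equilibrium is that of Sion and Wolfe (1957).

Section 2 sets out the model and a benchmark. Section 3 contains the main results. Sections 4 and 5 compare them with altruism and with universalised lotteries, and Section 6 discusses them. All proofs are in the Appendix.

## 2 Framework

The item has quality $\theta\in\{1,\dots,n\}$, $n\ge2$, with probability $\lambda_\theta>0$. Only the *Seller* observes it. Costs are $0<r_1<\dots<r_n$ and valuations are $0<v_1<\dots<v_n$. Write $g_\theta=v_\theta-r_\theta$ and $v_e=\sum_\theta\lambda_\theta v_\theta$. Trade is *desirable* if $g_\theta>0$ for all $\theta$. RW's game has $n=2$, and in that case I write $\lambda=\lambda_2$.

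Each agent is equally likely to be the *Seller* or the *Buyer*. Before learning her role, she chooses $\xi=(p_1,\dots,p_n,t)\in\mathbb R_+^{n+1}$, which lists a price for each quality and a threshold. The item is sold at the *Seller*'s price if that price does not exceed the *Buyer*'s threshold. Material payoff and utility are
$$\pi(\xi,\xi')=\frac12\sum_\theta\lambda_\theta\Big[(p_\theta-r_\theta)\mathbf 1\{p_\theta\le t'\}+(v_\theta-p'_\theta)\mathbf 1\{p'_\theta\le t\}\Big],$$
$$U(\xi,\xi')=(1-\kappa)\,\pi(\xi,\xi')+\kappa\,\pi(\xi,\xi),\qquad\kappa\in(0,1).$$

Let $\sigma$ be a Borel probability distribution over strategies, and let $U(\xi,\sigma)$ be expected utility against it.

**Definition 2.1.** The distribution $\sigma$ is a *symmetric equilibrium* if $\sigma$-almost every $\xi$ maximises $U(\cdot,\sigma)$.

This is the ordinary mixed extension of the game. Each agent universalises the rule that she actually follows.

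Let $(P_1,\dots,P_n,T)$ be a draw from $\sigma$, and define
$$Q(p)=\Pr(T\ge p),\qquad S_\theta(p)=(p-r_\theta)Q(p),\qquad B(t)=\sum_\theta\lambda_\theta\,\mathbb E\big[(v_\theta-P_\theta)\mathbf 1\{P_\theta\le t\}\big].$$
These are demand, selling profit and buying surplus. With $k=\kappa/(1-\kappa)$,
$$\frac{2}{1-\kappa}\,U(\xi,\sigma)=B(t)+\sum_\theta\lambda_\theta\Big[S_\theta(p_\theta)+kg_\theta\mathbf 1\{p_\theta\le t\}\Big].\tag{1}$$
Call a strategy *consistent* for quality $\theta$ if $p_\theta\le t$. Morality enters (1) only as a reward $kg_\theta$ for consistency.

Quality $\theta$ is traded with probability $q_\theta=\mathbb E\,Q(P_\theta)$. When trade is desirable, I measure efficiency by
$$W(\sigma)=\frac{\sum_\theta\lambda_\theta g_\theta q_\theta}{\sum_\theta\lambda_\theta g_\theta}.$$

### 2.1 Benchmark: Full trade

**Proposition 2.2.** *Consider the game with desirable trade. A symmetric equilibrium with $W=1$ exists if and only if $v_e\ge r_n$.*

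The condition does not involve $\kappa$. Full trade requires a common price. If that price exceeds $v_e$, an agent can lower her threshold and her prices by a tiny amount. She stops buying at a loss and remains consistent. If the price is below $r_n$, she can instead raise her threshold together with her top price. When $v_e<r_n$, some trade must therefore fail.

## 3 Adverse selection with mixed strategies

### 3.1 Desirable trade

**Proposition 3.1.** *Consider the game with desirable trade. A symmetric equilibrium exists.*

The following equilibrium shows what takes the place of a common price.

**Proposition 3.2.** *Consider the game with desirable trade, $n=2$ and $\kappa\ge(r_2-r_1)/(v_2-r_1)$. For some $x_0\in(v_1,v_2)$, the following is a symmetric equilibrium.*

- *The threshold $T$ has support $[x_0,v_2]$, on which $Q(p)=(x_0-r_1)/(p-r_1)$.*
- *The high quality is priced at $P_2=T$.*
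- *The low quality is priced at $P_1\le T$, where $P_1$ has density*
$$f_1(p)=\frac{\lambda}{1-\lambda}\cdot\frac{v_2-p+r_2-r_1}{p-v_1}\cdot\frac{x_0-r_1}{(p-r_1)^2}\quad\text{on }(x_0,v_2).$$

*In this equilibrium, $q_2=\frac12\big(1+Q(v_2)^2\big)<1$.*

Every agent would accept her own prices, but agents differ in their thresholds. A higher threshold lets an agent ask more for a good item without being inconsistent. In exchange, she buys more overpriced lemons. This equilibrium exists for every $\lambda$, including the values at which RW finds only efficient pure equilibria.

I now turn to arbitrary symmetric equilibria. Define
$$s=\max_{\theta<n}\frac{r_{\theta+1}-r_\theta}{v_{\theta+1}-v_\theta}\qquad\text{and, for }s<1,\qquad\mu=\min\Big\{1,\frac{\kappa(1-s)}{s(1-\kappa)}\Big\}.$$
The condition $s<1$ says that gains from trade increase with quality. Notice that $\mu=1$ exactly when $\kappa\ge s$.

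**Proposition 3.3.** *Consider the game with desirable trade and $s<1$. In every symmetric equilibrium,*
$$W\ge\frac{\mu^2}{2}\qquad\text{and}\qquad q_n\ge\frac{\mu^2}{2}.$$
*If $\kappa\ge s$, agents are almost surely consistent for every quality, and $q_\theta\ge\frac12$ for all $\theta$.*

For example, Akerlof's buyers value a car at $3/2$ of its cost, so $s=2/3$. For any distribution on finitely many such cars, $\kappa=1/2$ secures one eighth of the gains from trade, and $\kappa\ge2/3$ secures one half. Self-interested agents may not trade at all.

**Proposition 3.4.** *Consider the game with desirable trade, $n=2$ and $s<1$. Let $\delta=g_1+\frac{\lambda}{1-\lambda}(r_2-r_1+v_2-v_1)$. In every symmetric equilibrium,*
$$\frac{\mu^2}{2}\le q_2\le\frac{\mu^2}{2}+\frac{2\delta}{(1-s)(r_2-r_1)}.$$
*In particular, fix $s\in(0,1)$ and take $(r_1,r_2,v_1,v_2)=(1,\,1+s,\,1+\lambda^2,\,2+\lambda^2)$. As $\lambda\to0$, $W-\mu^2/2\to0$, uniformly over $\kappa\in(0,1)$ and over symmetric equilibria.*

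Together, Propositions 3.1, 3.3 and 3.4 show that $\mu^2/2$ is the exact guarantee, for the worst and for the best symmetric equilibrium alike. It tends to zero as $s\uparrow1$, so some bound on $s$ is indispensable.

The formula has a simple reading. In the worst markets lemons earn almost nothing. A good item offered at a price that sells with probability $Q$ then loses about $(r_2-r_1)Q$. The moral reward covers this loss only for agents whose thresholds lie in roughly the top fraction $\mu$ of the population. Two such agents meet with probability $\mu^2$, and the *Seller* has the lower threshold half of the time.

With more qualities, I do not show that agents are consistent with probability $\mu$ for each quality. The proof shows instead that any shortfall is made up by higher qualities, which carry larger gains.

### 3.2 Socially undesirable trade

RW also finds no pure equilibrium when lemons are common and are worth less than they cost. Here randomisation need not help.

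**Proposition 3.5.** *Consider the game with $n=2$ and $0<v_1<r_1<r_2<v_2$. There is $\lambda_0>0$ such that, for all $\lambda<\lambda_0$ and all $\kappa\in(0,1)$, no symmetric equilibrium exists.*

Morality now rewards an agent for pricing her lemon above her own threshold. She can do so while still selling it to those with higher thresholds. The agents with the highest thresholds are thus exposed to almost all the lemons, and rare good items cannot compensate them.

## 4 A comparison with altruism

An altruist of degree $\alpha\in(0,1)$ has utility $\pi(\xi,\xi')+\alpha\,\pi(\xi',\xi)$. The next observation extends to many qualities a case of RW's Proposition 5.3.

**Proposition 4.1.** *Consider the game with desirable trade between altruists of degree $\alpha\ge s$. Setting all prices and thresholds at $v_1$ is an equilibrium with $W=1$.*

Altruists may also have inefficient equilibria, as RW shows. But in the markets of Proposition 3.4 they can obtain the whole surplus, while moral agents obtain at most about half in any symmetric equilibrium. An altruist who undercuts the common threshold counts the sale that her partner loses. A Kantian agent who undercuts her own prices at the same time sees no loss in the universalised outcome.

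## 5 A comparison with universalised lotteries

An agent might instead ask what would happen if her partner drew independently from her own lottery, as in Bomze, Schachinger and Weibull (2021). Let $\Pi$ be the bilinear extension of $\pi$ to lotteries with finite expected prices. Call $\sigma$ a *lottery equilibrium* if it maximises $(1-\kappa)\Pi(\sigma',\sigma)+\kappa\Pi(\sigma',\sigma')$ over such lotteries $\sigma'$.

**Proposition 5.1.** *Consider the game with desirable trade. Every lottery equilibrium has $W=1$, and one exists if and only if $v_e\ge r_n$.*

Of the two readings, only Definition 2.1 yields a symmetric prediction when $v_e<r_n$.

## 6 Discussion

When all trade is desirable and its gains increase with quality, morality keeps a lemons market open. It does so through dispersed prices and thresholds. Strong morality makes each agent's conduct coherent, which secures half of the surplus. It does not make different agents adopt the same conduct, and in the worst markets the other half is lost for that reason.

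The results concern symmetric equilibria, a common degree of morality and finitely many qualities. I have not determined whether the guarantee extends to asymmetric equilibria. Proposition 3.5 gives only a sufficient condition for non-existence.

## A Appendix to Section 2

Assume that trade is desirable and fix a symmetric equilibrium. Statements about a draw hold almost surely. Let $T'$ be the threshold of an independent draw, let $t_0$ be the minimum of the support of $T$, and let $a_\theta=\Pr(P_\theta\le T)$. One-sided limits are written $x+$ and $x-$, so that $Q(x+)=\Pr(T>x)$.

Let $S_\theta^*=\sup S_\theta$. It is finite because a best reply exists. It is also nonnegative, and nonincreasing in $\theta$. Define
$$D_\theta(t)=S^*_\theta-\sup_{p\le t}S_\theta(p),\qquad C_\theta=\min\{kg_\theta,D_\theta\},\qquad C=\sum_\theta\lambda_\theta C_\theta,\qquad V=B-C.$$
Each $D_\theta$ is nonincreasing and tends to zero at infinity. For fixed $t$, the supremum of (1) over prices is $V(t)+\sum_\theta\lambda_\theta(S_\theta^*+kg_\theta)$. Hence $V(T)=V^*:=\sup V$, and $P_\theta$ maximises $S_\theta(p)+kg_\theta\mathbf 1\{p\le T\}$. It follows that
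$$P_\theta\le T\ \Rightarrow\ S_\theta(P_\theta)=S_\theta^*-D_\theta(T)\ \text{ and }\ D_\theta(T)\le kg_\theta,\tag{2}$$
$$P_\theta>T\ \Rightarrow\ S_\theta(P_\theta)=S_\theta^*\ \text{ and }\ D_\theta(T)\ge kg_\theta.\tag{3}$$

Call a price $p$ *optimal* for $\theta$ if $S_\theta(p)=S^*_\theta$, and *admissible* if $S_\theta(p)+kg_\theta\ge S_\theta^*$. Posted prices are admissible.

The function $S_\theta$ is left-continuous, upper semicontinuous on $[r_\theta,\infty)$, and nonpositive below $r_\theta$. It therefore attains its maximum on $[0,x]$ for every $x\ge r_\theta$. If $S_\theta^*>0$, the optimal prices form a closed set on which $Q>0$.

For $\theta<\theta'$ and $p<p'$,
$$S_{\theta'}(p')-S_{\theta'}(p)=S_\theta(p')-S_\theta(p)+(r_{\theta'}-r_\theta)\big(Q(p)-Q(p')\big).\tag{4}$$
Thus $D_\theta(t)$ is nondecreasing in $\theta$. Moreover, if $Q(p')>0$ and $S_\theta(p')\ge S_\theta(p)$, then $S_{\theta'}(p')>S_{\theta'}(p)$. This follows from (4) when $Q(p)>Q(p')$, and is immediate when $Q(p)=Q(p')$. I refer to this property as *single crossing*.

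Call $x$ a *record* for $\theta$ if $Q(x)>0$ and $S_\theta(x)>S_\theta(p)$ for all $p<x$. It is then a record for all higher qualities. If $x$ is a record for $\theta$,
$$P_\theta<x\ \Rightarrow\ P_\theta\le T<x,\tag{5}$$
since otherwise moving the price to $x$ would raise profit without losing a reward.

**Lemma A.1.**

1. *Each $C_\theta$ is continuous.*
2. *If $T$ avoids $[x,x')$ and $Q(x')>0$, then every $P_\theta$ avoids $[x,x')$.*
3. *If $t\ge t_0$ and $Q(t)>0$, then $V(t)=V^*$.*

*Proof.* (1) Each $S_\theta$ is left-continuous, and is continuous away from the atoms of $T$. The same is then true of $C_\theta$. The function $B$ is right-continuous. At an atom $t$ we have $V(t)=V^*\ge V(t+)$, so $C(t+)\ge C(t)$. Since every $C_\theta$ is nonincreasing, none of them jumps.

(2) Demand is constant and positive on the interval. A small increase of a price in it raises profit and does not affect consistency.

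(3) If $\Pr(t\le T<t+\varepsilon)>0$ for all $\varepsilon>0$, the claim follows from the right-continuity of $V$. Otherwise $T$ avoids some interval $[t,t+\varepsilon)$. Let $x$ be the last point of its support in $[0,t]$.

If $x$ is an atom, part 2 gives $B(t)=B(x)$, so $V(t)\ge V(x)=V^*$. If not, part 2 gives $B(t)=B(x-)$, and maximisers of $V$ approach $x$ from below. Then $V(t)\ge V(x-)=V^*$. ∎

**Lemma A.2.** *If $x>0$ and $Q(x)>0$, then $\sum_\theta\lambda_\theta(x-v_\theta)\Pr(P_\theta\ge x)\le C(x)$.*

*Proof.* Take $t\ge\max\{x,t_0\}$ with $Q(t)>0$. Lemma A.1 gives $V(x-)\le V(t)$, and hence $B(x-)-B(t)\le C(x)$. Therefore
$$\sum_\theta\lambda_\theta(x-v_\theta)\Pr(x\le P_\theta\le t)\le C(x).$$
Letting $t$ increase through the set $\{Q>0\}$ proves the claim for the draws with $Q(P_\theta)>0$.

If $Q(P_\theta)=0$, then $P_\theta>x$. Lowering this price to $x$ loses no reward, so it cannot yield a positive profit. Hence $x\le r_\theta<v_\theta$, and including these draws only adds negative terms. ∎

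**Lemma A.3.** *If $a_\theta<1$, then $z=\max\{t:C_\theta(t)=kg_\theta\}$ exists, $z\ge t_0$, and $0<Q(z+)\le a_\theta$.*

*Proof.* The set is nonempty by (3), closed by Lemma A.1, and bounded because $D_\theta\to0$. By (3), $P_\theta>T$ implies $T\le z$. This gives $z\ge t_0$ and $Q(z+)\le a_\theta$. If $Q(z+)=0$, then $D_\theta$ is constant, and hence zero, on $(z,\infty)$. That contradicts the continuity of $C_\theta$ at $z$. ∎

**Proof of Proposition 2.2.** If $v_e\ge r_n$, let both agents set every coordinate equal to one number in $[r_n,v_e]$. This maximises each term of (1).

Conversely, suppose $W=1$. Then $P_\theta\le t_0$ for all $\theta$, and Lemma A.1(2) gives $P_\theta=t_0$. An agent can raise her threshold and $p_n$ to a common large value. This leaves her purchases and rewards unchanged, and earns a nonnegative profit on quality $n$. Hence $t_0\ge r_n$. Lemma A.1 also gives $V(t_0-)\le V(t_0)$, which reduces to $0\le v_e-t_0$. ∎

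## B Appendix to Section 3.1

**Proof of Proposition 3.1.** Let $M=v_n$, and restrict every coordinate to the grid $\{0,M/m,\dots,M\}$. A finite symmetric game has a symmetric mixed equilibrium (Nash, 1951); call it $\sigma_m$. Along a subsequence, $\sigma_m$ converges weakly to some $\sigma$ on $[0,M]^{n+1}$.

Average utility against one's own distribution equals
$$\frac12\sum_\theta\lambda_\theta g_\theta\big[(1-\kappa)\Pr(P_\theta\le T')+\kappa\Pr(P_\theta\le T)\big].$$
The events are closed and $g_\theta>0$, so $\limsup U(\sigma_m,\sigma_m)\le U(\sigma,\sigma)$.

Fix $\xi\in[0,M]^{n+1}$ and $\varepsilon>0$. Lower each positive price slightly, to a point that is not an atom of $T$ under $\sigma$. If $t<M$, raise $t$ slightly, to a point that is not an atom of any $P_\theta$. No reward is lost, $S_\theta$ is left-continuous and $B$ is right-continuous. We may thus ensure that the new strategy $\tilde\xi$ satisfies $U(\tilde\xi,\sigma)\ge U(\xi,\sigma)-\varepsilon$.

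Round the prices of $\tilde\xi$ down and its threshold up to the grid, obtaining $\xi_m$. Again no reward is lost. The material payoff of $\xi_m$ against $\sigma_m$ converges to that of $\tilde\xi$ against $\sigma$. The boundary cases cause no difficulty, because price $0$ is always accepted and threshold $M$ accepts everything. Therefore
$$U(\sigma,\sigma)\ge\limsup U(\sigma_m,\sigma_m)\ge\liminf U(\xi_m,\sigma_m)\ge U(\xi,\sigma)-\varepsilon.$$

Finally, take any strategy and truncate its coordinates at $M$. This leaves $B$ unchanged and preserves consistency. It does not reduce profit, since $M>r_n$. No deviation outside the cube is therefore profitable either. ∎

**Proof of Proposition 3.2.** The integral of $f_1$ is continuous in $x_0$. It diverges as $x_0\downarrow v_1$ and vanishes as $x_0\uparrow v_2$. Choose $x_0$ so that it equals one.

On $(x_0,v_2)$, the threshold has density $f(p)=(x_0-r_1)/(p-r_1)^2$. Its remaining mass is at $v_2$. Since $f_1/f$ is decreasing, $T$ stochastically dominates $P_1$. The quantile coupling gives $P_1\le T$.

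On $[x_0,v_2]$, the profit $S_1$ is constant and maximal. The profit $S_2$ increases on $[0,v_2]$ to its maximum. For $t\in[x_0,v_2]$,
$$D_2(t)=(r_2-r_1)\big(Q(t)-Q(v_2)\big)<r_2-r_1\le kg_2,$$
where the last inequality is the assumption on $\kappa$. The stated prices are therefore best given $T$.

On $(x_0,v_2)$,
$$B'(t)=\lambda(v_2-t)f(t)+(1-\lambda)(v_1-t)f_1(t)=-\lambda(r_2-r_1)f(t)=C'(t).$$
There is no jump in $B$ at $v_2$, so $V$ is constant on $[x_0,\infty)$. Below $x_0$ we have $B=B(x_0)=0$ and $C\ge C(x_0)$. Every threshold in the support thus maximises $V$. Lastly, $q_2=\Pr(T\le T')=\frac12(1+Q(v_2)^2)$. ∎

For the rest of this section, assume $s<1$ and fix a symmetric equilibrium. For $\theta<\theta'$, the definition of $\mu$ gives
$$k(g_{\theta'}-g_\theta)\ge\mu\,(r_{\theta'}-r_\theta).\tag{6}$$
Suppose that $p$ is admissible for $\theta$. Since $S_{\theta'}(p)=S_\theta(p)-(r_{\theta'}-r_\theta)Q(p)$ and $S_{\theta'}^*\le S_\theta^*$, inequality (6) yields
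$$D_{\theta'}(p)\le kg_{\theta'}-(r_{\theta'}-r_\theta)\big(\mu-Q(p)\big)\qquad\text{for all }\theta'>\theta.\tag{7}$$

**Lemma B.1.** *Let $t_0\le x<x'$ and $Q(x+)<\mu$. Suppose that $x'$ is a record for $j$, and that no quality below $j$ is priced in $(x,x')$. Then*
$$C(x)-C(x')\le\Pr(x<T<x')\,\Big(\sum_{\theta\ge j}\lambda_\theta(x'-v_\theta)\Big)^+.$$

*Proof.* By Lemma A.1, $V(x'-)\le V(x)$. That is,
$$C(x)-C(x')\le\mathbb E\sum_\theta\lambda_\theta(P_\theta-v_\theta)\mathbf 1\{x<P_\theta<x'\}.\tag{8}$$
Consider a draw with $P_\theta\in(x,x')$. Then $\theta\ge j$, and (5) gives $P_\theta\le T<x'$.

Let $\theta'>\theta$. Since $Q(P_\theta)<\mu$, (7) gives $D_{\theta'}(T)<kg_{\theta'}$, so $P_{\theta'}\le T$. By (2), quality $\theta$ weakly prefers $P_\theta$ to every lower price. Single crossing then gives $P_{\theta'}\ge P_\theta$.

The set of qualities priced in $(x,x')$ is therefore either empty, or of the form $\{i,\dots,n\}$ with $i\ge j$. The latter case requires $x<T<x'$, and the sum in (8) is then at most $\sum_{\theta\ge i}\lambda_\theta(x'-v_\theta)$. If this last sum is positive, then $v_i<x'$, and adding the qualities $j,\dots,i-1$ can only increase it. ∎

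**Lemma B.2.** *We have $\sum_\theta\lambda_\theta g_\theta(a_\theta-\mu)\ge0$ and $a_n\ge\mu$. If $\mu=1$, then $a_\theta=1$ for all $\theta$.*

*Proof.* Let $L=\{\theta:a_\theta<\mu\}$. If $L$ is empty, there is nothing to prove. Otherwise let $\ell=\max L$, and let $z$ be given by Lemma A.3 for quality $\ell$. Thus $0<Q(z+)<\mu$. Also, $D_\ell(p)<kg_\ell$ for $p>z$, and $D_\ell(p)\to kg_\ell$ as $p\downarrow z$.

*Step 1: the threshold $z$ is high.* Take $\varepsilon>0$ small. Then $Q(z+\varepsilon)>0$ and $D_\ell(z+\varepsilon)>0$. By (7), no quality below $\ell$ has an admissible price in $(z,z+\varepsilon]$.

Let $x'$ be the least point with $C_\ell(x')=C_\ell(z+\varepsilon)$. Then $z<x'\le z+\varepsilon$, and $D_\ell(p)>D_\ell(x')$ for all $p<x'$. Since $S_\ell$ is left-continuous, $x'$ is a record for $\ell$.

As $C(z)>C(x')$, Lemma B.1 gives $\sum_{\theta\ge\ell}\lambda_\theta(x'-v_\theta)>0$. Letting $\varepsilon\downarrow0$,
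$$\sum_{\theta\ge\ell}\lambda_\theta(z-v_\theta)\ge0.\tag{9}$$
In particular, $z\ge v_\ell>r_\ell$. Hence $S_\theta^*>0$ for all $\theta\le\ell$.

*Step 2: a reference price $y$.* By (3), quality $\ell$ has an optimal price, and it exceeds $z$. By Step 1, no quality $\theta\le\ell$ has an optimal price in $(z,z+\varepsilon]$. Since the sets of optimal prices are closed, there is a least price $y>z$ that is optimal for some quality $h\le\ell$. It satisfies $0<Q(y)<\mu$.

Let $j\le\ell$ be the least quality with $D_j(z)>0$. Three facts follow.

(a) *For all $\theta$, $D_\theta(y)\le(r_\theta-r_h)^+Q(y)<kg_\theta$.*

For $\theta\le h$, we have $D_\theta(y)\le D_h(y)=0$. For $\theta>h$, use $S_\theta^*\le S_h^*=S_h(y)$, and then (6).

(b) *The price $y$ is a record for $j$.*

If $j>h$, this is single crossing. If $j\le h$, then $D_j(y)=0$, so $j$ has an optimal price in $[0,y]$. It has none in $[0,z]$ because $D_j(z)>0$, and none in $(z,y)$ by the choice of $y$. So $y$ is its only optimal price in $[0,y]$.

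(c) *A quality $\theta<j$ is not priced in $(z,y)$, and satisfies $a_\theta\ge\mu$.*

Here $D_\theta(z)=0$. By (2) and (3), any price above $z$ that $\theta$ posts is optimal for it, and so cannot lie in $(z,y)$. Next, $\theta$ has an optimal price $p\le z$. Since $D_\ell(p)\ge kg_\ell$, inequality (7) forces $Q(p)\ge\mu$. Whenever $T\ge p$ we have $P_\theta\le T$, so $a_\theta\ge\mu$.

*Step 3: thresholds just below $y$.* Let $K=\sum_\theta\lambda_\theta(r_\theta-r_h)^+$. By (a) and continuity, there is $x\in(z,y)$ such that $C_\theta=D_\theta$ on $[x,y]$ for every $\theta$.

For $\theta\ge h$ and $p\le x$, identity (4) and the optimality of $y$ for $h$ give
$$S_\theta(y)-S_\theta(p)\ge(r_\theta-r_h)\Pr(x<T<y).$$
Hence $C(x)-C(y)\ge K\Pr(x<T<y)$. Moreover $C(x)>C(y)$, because $y$ is a record for $\ell$ and $S_\ell$ attains its maximum on $[0,x]$.

By (b) and (c), Lemma B.1 applies to the interval $(x,y)$. It shows that $\Pr(x<T<y)>0$ and that
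$$K\le\sum_{\theta\ge j}\lambda_\theta(y-v_\theta).\tag{10}$$

*Step 4: purchases at prices of $y$ and above.* Let $\theta\ge j$. By (5), $P_\theta\ge y$ holds exactly when $T\ge y$ or $P_\theta>T$. These two events are disjoint, by (a) and (3). Hence
$$\Pr(P_\theta\ge y)=Q(y)+1-a_\theta.$$
Apply Lemma A.2 at $y$, where $C(y)\le KQ(y)$ by (a). The terms with $\theta<j$ are nonnegative, since $y>v_\ell$, and can be dropped. Using (10), we obtain
$$\sum_{\theta\ge j}\lambda_\theta(y-v_\theta)(1-a_\theta)\le0.\tag{11}$$

*Step 5: conclusion.* Let $J=L\cup\{\theta:\theta>\ell\}$. By (c), $J\subseteq\{j,\dots,n\}$. Every quality outside $J$ has $v_\theta<y$, so (11) remains true when the sum is restricted to $J$. By (9), $\sum_J\lambda_\theta(y-v_\theta)>0$. Therefore
$$\sum_J\lambda_\theta(y-v_\theta)(a_\theta-\mu)=(1-\mu)\sum_J\lambda_\theta(y-v_\theta)-\sum_J\lambda_\theta(y-v_\theta)(1-a_\theta)\ge0.$$

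On $J$, the difference $a_\theta-\mu$ is negative for $\theta\le\ell$ and nonnegative for $\theta>\ell$. Both $v_\theta$ and $g_\theta$ increase with $\theta$. So on $J$,
$$(v_\theta-v_\ell)(a_\theta-\mu)\ge0\qquad\text{and}\qquad(g_\theta-g_\ell)(a_\theta-\mu)\ge0.$$
The first inequality and the previous display give $(y-v_\ell)\sum_J\lambda_\theta(a_\theta-\mu)\ge0$. Since $y>v_\ell$,
$$\sum_J\lambda_\theta(a_\theta-\mu)\ge0.\tag{12}$$
The second inequality then gives $\sum_J\lambda_\theta g_\theta(a_\theta-\mu)\ge0$. Outside $J$ we have $a_\theta\ge\mu$, which proves the first claim.

If $\ell=n$ or $\mu=1$, every term in (12) is nonpositive and the term $\ell$ is negative. Both cases are therefore impossible when $L$ is nonempty. This proves the other two claims. ∎

**Proof of Proposition 3.3.** Take two independent draws. With probability $a_\theta^2$, both are consistent for $\theta$. In that event, the agent with the weakly lower threshold has a price that the other accepts. By symmetry, $2q_\theta\ge a_\theta^2$.

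Lemma B.2 now gives the bounds on $q_n$ and, when $\kappa\ge s$, on every $q_\theta$. Jensen's inequality, with weights proportional to $\lambda_\theta g_\theta$, gives $W\ge\mu^2/2$. ∎

**Proof of Proposition 3.4.** The lower bound is part of Proposition 3.3. Write $\Delta=r_2-r_1$.

I first show that $S_1^*\le\delta$. We may assume $S_1^*>g_1$. Fix $\eta>0$, and let $x$ be the least maximiser of $S_1$ on a large interval $[0,N]$, so that $S_1(x)>\max\{g_1,S_1^*-\eta\}$. Then $x>v_1$, and $x$ is a record for quality 1.

By (5), $\Pr(P_1\ge x)\ge Q(x)$. Also, $C(x)\le\eta+\lambda\Delta$. Lemma A.2 gives
$$(1-\lambda)(x-v_1)Q(x)\le\eta+\lambda\Delta+\lambda(v_2-v_1).$$
Thus $S_1(x)\le\delta+\eta/(1-\lambda)$, and letting $\eta\downarrow0$ proves the claim. It follows that
$$S_2(p)\le\delta-\Delta\,Q(p)\qquad\text{for all }p.\tag{13}$$

If $P_2>T$, then $S_2(P_2)\ge0$, and (13) gives $Q(P_2)\le\delta/\Delta$.

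If $P_2\le T$, admissibility and (13) give $Q(T)\le Q(P_2)\le m$, where $m=(kg_2+\delta)/\Delta$. By (2) and the continuity of $C_2$, we have $D_2(T+)=D_2(T)$. Hence
$$S_2(P_2)\ge S_2(T+)=(T-r_2)Q(T+).$$
When $T\ge r_1$, combining this with (13) gives $Q(P_2)\le Q(T+)+\delta/\Delta$. When $T<r_1$, it gives $Q(P_2)\le Q(T+)$ directly, because $r_2-P_2\ge r_2-T>0$.

The set $\{t:Q(t)\le m\}$ is an upper interval, and $T$ lies in it with probability at most $\min\{1,m\}$. Consequently,
$$q_2\le\frac\delta\Delta+\Pr\big(T'>T,\ Q(T)\le m\big)\le\frac\delta\Delta+\frac12\min\{1,m\}^2.$$
If $\mu=1$, the stated bound follows. If $\mu<1$, then $k<s/(1-s)$, and
$$m=\mu+\frac{kg_1+\delta}{\Delta}\le\mu+\frac{\delta}{(1-s)\Delta}.$$
The bound follows again, because $u\mapsto u^2/2$ is 1-Lipschitz on $[0,1]$.

In the stated family, $\Delta=s$, $\delta=O(\lambda)$, and
$$\frac{\mu^2}{2}\le W\le q_2+\frac{(1-\lambda)g_1}{\lambda g_2}\le q_2+\frac{\lambda}{1-s}.$$
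None of the error terms depends on $\kappa$ or on the equilibrium. ∎

## C Appendix to Section 3.2

**Proof of Proposition 3.5.** Let $d=r_1-v_1>0$. Up to a constant, (1) equals
$$B(t)+\lambda\big[S_2(p_2)+kg_2\mathbf 1\{p_2\le t\}\big]+(1-\lambda)\big[S_1(p_1)+kd\,\mathbf 1\{p_1>t\}\big].$$
Suppose that a symmetric equilibrium exists, and let $u^*$ be the maximum of this expression. As before, each $S_\theta^*=\sup S_\theta$ is finite. Let $\tau\le\infty$ be the supremum of the support of $T$, and let $\beta=\Pr(T=\tau)$.

(1) *If $\beta>0$, then $\tau\ge r_2$.* Suppose instead that $\tau<r_2$. On a draw with $T=\tau$, the first bracket is then strictly below $kg_2$. Deviate to $t=p_2=\tau+\varepsilon$, moving $p_1$ above $\tau+\varepsilon$ if it exceeded $\tau$. The first bracket becomes $kg_2$ and the second is unchanged. The change in $B$ vanishes with $\varepsilon$, so the deviation is profitable.

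(2) *We have $\tau>r_1$.* Suppose not. Then $\beta=0$ by (1), and both profit functions are nonpositive. No lemon is priced below $\tau$, since it would sell at a loss. Hence $B$ is nondecreasing on $[0,\tau)$.

On a draw with $T<\tau$, the first bracket is strictly below $kg_2$. Deviate to $p_1>\tau$ and let $t=p_2\uparrow\tau$. The first bracket tends to $kg_2$, the second is maximal, and $B$ does not fall. This is again a contradiction.

(3) *Lemons are offered at prices that sell.* If $T<\tau$, then by (2) some price above $T$ earns a positive profit on a lemon. So $S_1(P_1)>0$. If $T=\tau$, then $S_1(P_1)\ge0$, since the agent can abstain.

It follows that $Q(P_1)>0$ with probability at least $1-\beta$, and that $P_1\ge r_1$ whenever $Q(P_1)>0$. Letting $t$ increase through the set $\{Q>0\}$, we obtain
$$\limsup B(t)\le\lambda v_2-(1-\lambda)\,d\,(1-\beta).\tag{14}$$

(4) *Equilibrium utility cannot be low.* Choosing $t=p_2=0$ and a nearly optimal $p_1$ shows that
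$$u^*\ge\lambda(kg_2-r_2)+(1-\lambda)(S_1^*+kd).\tag{15}$$
Now average utility over the equilibrium distribution. Payments are integrable because each $S_\theta^*$ is finite, and they cancel. This gives
$$u^*\le\lambda g_2+\lambda kg_2+(1-\lambda)kd.$$
Comparing with (15) yields $S_1^*\le\lambda v_2/(1-\lambda)$. By (1), $\beta\le S_1^*/(r_2-r_1)$.

On almost every draw we also have
$$u^*\le B(T)+\lambda(S_1^*+kg_2)+(1-\lambda)(S_1^*+kd).$$
With (15), this gives $B(T)\ge-\lambda(r_2+S_1^*)$. Take draws with $T\uparrow\tau$, or with $T=\tau$ if $\beta>0$. By (14),
$$(1-\lambda)\,d\,(1-\beta)\le\lambda(v_2+r_2+S_1^*).$$
As $\lambda\to0$, both $S_1^*$ and $\beta$ tend to zero, uniformly in $\kappa$. The left side then tends to $d>0$ and the right side to zero. The inequality therefore fails for all $\lambda$ below some $\lambda_0$ that does not depend on $\kappa$. ∎

## D Appendix to Sections 4 and 5

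**Proof of Proposition 4.1.** An altruistic *Seller* of quality $\theta$ values a sale at price $p$ at $(1-\alpha)p-(r_\theta-\alpha v_\theta)$, which increases in $p$. Since $\alpha\ge s$, we have $r_\theta-\alpha v_\theta\le r_1-\alpha v_1$. A sale at $v_1$ is therefore worth at least $g_1>0$.

The *Buyer* values accepting the price $v_1$ at $\sum_\theta\lambda_\theta[(1-\alpha)(v_\theta-v_1)+\alpha g_\theta]>0$. Neither role offers a profitable deviation. ∎

**Proof of Proposition 5.1.** The function $\Pi$ depends only on the one-dimensional marginals of each lottery. We may therefore take the coordinates of a lottery equilibrium $\sigma$ to be independent. Then $\mathbb E_\sigma\,\pi(\xi,\xi)=\Pi(\sigma,\sigma)$, so $\mathbb E_\sigma\,U(\xi,\sigma)=\Pi(\sigma,\sigma)$. This is at least the utility of every pure deviation. Hence $\sigma$ is a symmetric equilibrium in the sense of Definition 2.1, and $q_\theta=a_\theta$.

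Suppose $a_\theta<1$, and take $z$ from Lemma A.3. By independence and Fubini's theorem, there is a price $p$ with $\Pr(T<p)>0$ such that (3) holds for $P_\theta=p$ and almost every $T$. This price is optimal for $\theta$, so $p>z$. Moreover, $T<p$ implies $T\le z$.

Thus $T$ avoids $(z,p)$, and $Q(p)=Q(z+)>0$. By Lemma A.1, both $B$ and $V$ are constant on $[z,p)$, and so is $C$. But $C_\theta(t)<C_\theta(z)$ for $t>z$, a contradiction. Hence $W=1$, and Proposition 2.2 gives $v_e\ge r_n$.

Conversely, if $v_e\ge r_n$, setting all coordinates at one number in $[r_n,v_e]$ maximises both terms of the objective. ∎
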